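# Agnostic Learning by Refuting, in One Loop

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kothari and Livni proved that a Boolean concept class is efficiently agnostically learnable over a distribution exactly when labels that correlate with the class can be efficiently told apart from random labels. Their proof searches a list of hybrids for a weak hypothesis and then invokes an agnostic boosting theorem.

We give a short, self-contained proof. The learner repeats one random update with a fixed step size and never checks whether an update helped. The analysis consists of one identity and one potential inequality. A separate section lowers the sample bound, for a refuter that uses $m$ samples, from cubic to quadratic in $m$, and shows that this exponent is optimal.

## 1 Introduction

How much data a learner needs depends on how long it may run. With unlimited time, the answer for a class $\mathcal C$ is governed by its Rademacher complexity, which measures how well $\mathcal C$ fits random labels. Kothari and Livni [KL18] found a counterpart for efficient learners. A *$\delta$-refuter* receives labeled points from a distribution $\mathcal D$ and tells two cases apart:

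(a) **Structure:** some concept in $\mathcal C$ has correlation at least $\delta$ with the labels.

(b) **Noise:** the labels are independent fair signs.

Their main theorem says that this one-bit test is as powerful as agnostic learning. This note gives a simpler proof of it, in the following form.

**Theorem 1 (Refutation is equivalent to agnostic learning).** *Fix $\mathcal C$, $\mathcal D$ and $0<\delta\le1$.*

1. *An efficient $(\delta/4)$-agnostic learner with $S$ samples gives an efficient $\delta$-refuter with $S+\lceil 96/\delta^2\rceil$ samples.*
2. *An efficient $\delta$-refuter with $m$ samples gives an efficient $\delta$-agnostic learner with $O(m^3/\delta^2)$ samples.*

### 1.1 Comparison with [KL18]

The main theorem of [KL18] is stated informally and made precise by two lemmas. The first gives a refuter with $2S+128/\delta^2$ samples, and follows from part 1. The second gives a $(\delta+\epsilon)$-agnostic learner with $O(m^3/\epsilon^2)$ samples. It follows from part 2, because a $\delta$-refuter is also a $(\delta+\epsilon)$-refuter, and there is nothing to prove if $\delta+\epsilon>1$. Running times are compared at the end of Section 3.

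The informal statement also suggests that the two sample sizes agree up to a constant factor. The lemmas of [KL18] do not claim this, and Section 4 shows that it is false.

The simplest earlier proof we know combines the hybrid argument of [KL18] with the booster of Feldman [Fel10] or of Kalai and Kanade [KK09]. Written out in full, it needs three steps that are absent here.

- **Selecting a hybrid.** The weak learner estimates about $m$ correlations, to accuracy of order $1/m$, and keeps the best. We take a random hybrid.
- **Making every round reliable.** The booster calls the weak learner many times, so its failure probability must be controlled across the rounds. We use only the expectation of each update.
- **Deciding what to do in a round.** The booster uses further estimates to choose between two kinds of update and to set the step size. Its analysis must handle both cases and the estimation errors. We have one update and one inequality.

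In their place we run the refuter twice more per round, and bound the expected time until a good hypothesis appears.

### 1.2 Discussion

**Sources of the ingredients.** Predicting with a random hybrid is Yao's argument [Yao82]. It was applied to refutation in [KL18] and, for realizable learning, by Vadhan [Vad17]. Squaring a distinguisher's advantage by an independent trial run is an idea of Brakerski and Goldreich [BG11]. The clipped residual and the Huber potential are those of [Fel10, Theorem 3.4]. The direction $-\operatorname{sign}h$ and versions of inequality (3) come from [Fel10, KK09]. Choosing the best iterate at the end is standard; see, for example, [GS25]. Part 1 is the argument of [KL18], implicit in [DLS14], with adjusted constants.

Our contribution is to observe that, once the advantage is squared, a single untested hybrid is a valid update for *every* residual. That observation removes the three steps above.

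**Connections to boosting.** A weak agnostic learner gives a refuter, so Theorem 1 contains a boosting theorem. We prove that part rather than cite it. The booster of Brukhim, Chen, Hazan and Moran [BCHM20] is close in spirit, since it also makes no tests and needs a weak guarantee only in expectation. It goes through a regret bound for online convex optimization. Its statistical version bounds the expected empirical error of a randomized vote, and needs a further generalization argument. A plain random hybrid need not meet its weak learning assumption, for the reason given next.

### 1.3 Proof Overview

We keep a real-valued function $h$ and relabel examples according to the residual $y-h(x)$. A random hybrid turns the refuter's advantage $\Delta$ on these labels into a predictor with correlation $\Delta/m$. The obstacle is that a refuter promises nothing between structure and noise, so $\Delta$ may be negative. We therefore multiply the predictor by an independent variable of mean $\Delta$. The resulting function $g$ never hurts on average, and it helps whenever the residual has structure.

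A small step along $g-\operatorname{sign}h$ then lowers a nonnegative potential in expectation, as long as $\operatorname{sign}h$ is a poor classifier. This cannot go on for long.

### 1.4 Preliminaries

Let $X=\{\pm1\}^n$, let $\mathcal C$ be a nonempty class of functions $X\to\{\pm1\}$, and let $\mathcal D$ be a distribution on $X$. Throughout, $\mathcal D'$ is a distribution on $X\times\{\pm1\}$ with marginal $\mathcal D$. For functions of $(x,y)$, write $\langle f,g\rangle=\mathbb E_{\mathcal D'}[fg]$ and $\|f\|^2=\langle f,f\rangle$. For a classifier $s:X\to\{\pm1\}$, put
$$\operatorname{err}(s)=\Pr_{\mathcal D'}[s(x)\ne y]=\frac{1-\langle y,s\rangle}{2},\qquad \mathrm{opt}=\inf_{c\in\mathcal C}\operatorname{err}(c).$$

**Definition 2 (Agnostic learning).** An *$\alpha$-agnostic learner* for $\mathcal C$ over $\mathcal D$ takes independent examples from any such $\mathcal D'$. With probability at least $3/4$, it returns a classifier of error at most $\mathrm{opt}+\alpha$.

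Let $\operatorname{clip}(u)=\max(-1,\min(1,u))$ and $\operatorname{sign}0=1$. Arithmetic operations and uniform draws from $[0,1]$ have unit cost. We use Hoeffding's inequality: an average of $k$ i.i.d. variables in an interval of length $L$ exceeds its mean by $a$ or more with probability at most $e^{-2ka^2/L^2}$, and likewise for the lower tail.

## 2 Refutation Complexity

We use the definitions of [KL18], writing $1$ for "structure" and $0$ for "noise".

**Definition 3 (Refuter).** A *$\delta$-refuter* for $\mathcal C$ over $\mathcal D$ is a randomized algorithm $A$ that maps $m$ independent examples from $\mathcal D'$ to $\{0,1\}$ and satisfies:

1. **Completeness.** If $\sup_{c\in\mathcal C}\langle y,c\rangle\ge\delta$, then $\mathbb E A\ge2/3$.
2. **Soundness.** If $y$ is uniform and independent of $x$, then $\mathbb E A\le1/3$.

**Definition 4 (Refutation complexity).** The *$\delta$-refutation complexity* at time $T$ is the least $m$ for which some $\delta$-refuter runs in time $T$, including the time to read its input.

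*Remark.* Every $\delta$-refuter with $\delta\le 1$ has $\delta\ge 2/(3m)$. Indeed, a label with mean $\delta c(x)$ can be coupled with a fair sign so that they differ with probability $\delta/2$. Hence $m\delta/2\ge1/3$.

## 3 Learning vs Refutation Complexity

This section proves Theorem 1, starting with the easier part.

**Lemma 5 (Learning implies refutation).** *A $(\delta/4)$-agnostic learner with $S$ samples gives a $\delta$-refuter with $S+k$ samples, where $k=\lceil96/\delta^2\rceil$. The refuter runs the learner once and evaluates its hypothesis $k$ times.*

*Proof.* Learn $s$ from the first $S$ examples. Output $1$ if the average of $y\,s(x)$ over the other $k$ is at least $\delta/4$. Under noise, $\langle y,s\rangle=0$. Under structure, $\langle y,s\rangle\ge\delta/2$ with probability at least $3/4$. A deviation of $\delta/4$ in a given direction has probability at most $e^{-k\delta^2/32}\le e^{-3}$. So the output is $1$ with probability at most $e^{-3}<1/3$ under noise, and at least $3/4-e^{-3}>2/3$ under structure. ∎

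**Lemma 6 (Refutation implies learning).** *A $\delta$-refuter $A$ with $m$ samples and running time $T$ gives a $\delta$-agnostic learner with $O(m^3/\delta^2)$ samples and running time $T\cdot\operatorname{poly}(m)$.*

For $r:X\times\{\pm1\}\to[-1,1]$, define $\mathcal D_r$ by drawing $(x,y)\sim\mathcal D'$ and replacing $y$ with a random sign $z$ of mean $r(x,y)$. The marginal is still $\mathcal D$, and $\mathbb E[zf(x)]=\langle r,f\rangle$ for every $f:X\to\mathbb R$. The distribution $\mathcal D_0$ is noise. The refuter's advantage is
$$\Delta(r)=\mathbb E_{Z\sim\mathcal D_r^m}A(Z)-\mathbb E_{U\sim\mathcal D_0^m}A(U).$$
For every $r$ and every $c\in\mathcal C$,
$$9\Delta(r)^2\ \ge\ \langle r,c\rangle-\delta. \tag{1}$$
Indeed, either the right side is negative, or $\Delta(r)\ge1/3$ and the left side is at least $1$.

**Lemma 7 (A random direction).** *Independently draw $Z,Z'\sim\mathcal D_r^m$ and $U,U'\sim\mathcal D_0^m$, a uniform index $i\in\{1,\dots,m\}$, a uniform sign $b$, and coins for three runs of $A$. These choices fix a function*
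$$g(x)=9m\,\bigl(A(Z')-A(U')\bigr)\cdot b\,A\bigl(Z_1,\dots,Z_{i-1},(x,b),U_{i+1},\dots,U_m\bigr).$$
*Then $|g|\le9m$ and*
$$\mathbb E\langle r,g\rangle=9\Delta(r)^2. \tag{2}$$

*Proof.* The bound on $|g|$ is immediate. Let $p_j=\mathbb E A(Z_1,\dots,Z_j,U_{j+1},\dots,U_m)$. Fix $i$, and write $a(x,b)$ for the last run of $A$ in the formula. For either sign $z$,
$$\mathbb E_b[z\,b\,a(x,b)]=a(x,z)-\mathbb E_b\,a(x,b).$$
Average over $(x,z)\sim\mathcal D_r$, the other entries and the coins. Since $(x,b)\sim\mathcal D_0$, this gives $\mathbb E\langle r,b\,a(\cdot,b)\rangle=p_i-p_{i-1}$. The average over $i$ is $(p_m-p_0)/m=\Delta(r)/m$. The factor $A(Z')-A(U')$ is independent of the rest and has mean $\Delta(r)$. ∎

> **The learner.** Set $B=10m$, $\ \eta=\delta/(2B^2)$, $\ N=\lceil16/(\eta\delta)\rceil$ and $h_0=0$.
>
> 1. For $t=0,\dots,N-1$, let $s_t=\operatorname{sign}h_t$, draw $g_t$ as in Lemma 7 for $r_t=\operatorname{clip}(y-h_t)$, and put
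> $$h_{t+1}=h_t+\eta\,(g_t-s_t).$$
> 2. Return the $s_t$ with the fewest mistakes on $k=\lceil32\ln(16N)/\delta^2\rceil$ fresh examples.

*Proof of Lemma 6.* Let $c\in\mathcal C$. Where $h_t\ge0$ we have $r_t\le y$ and $c\le s_t$, and elsewhere both inequalities are reversed. So $(r_t-y)(c-s_t)\ge0$ everywhere, and
$$\langle r_t,c-s_t\rangle\ \ge\ \langle y,c-s_t\rangle=2\bigl(\operatorname{err}(s_t)-\operatorname{err}(c)\bigr). \tag{3}$$

Let $\phi(u)=\int_0^u\operatorname{clip}(v)\,dv$ and $\Phi_t=\mathbb E_{\mathcal D'}\,\phi(y-h_t(x))$. Then $\Phi_t\ge0$ and $\Phi_0=1/2$. Since clip is $1$-Lipschitz, $\phi(u)-\phi(u-v)\ge v\operatorname{clip}(u)-v^2/2$. Write $\mathbb E_t$ for expectation given all rounds before $t$. Then
$$
\begin{aligned}
\mathbb E_t[\Phi_t-\Phi_{t+1}]
&\ge\eta\,\mathbb E_t\langle r_t,g_t-s_t\rangle-\tfrac12\eta^2\,\mathbb E_t\|g_t-s_t\|^2\\
&\ge\eta\bigl(2(\operatorname{err}(s_t)-\mathrm{opt})-\delta\bigr)-\tfrac12\eta^2B^2,
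\end{aligned}\tag{4}
$$
where the second line uses (2), (1) and (3), in that order, and takes the infimum of $\operatorname{err}(c)$.

Let $\tau$ be the first $t<N$ with $\operatorname{err}(s_t)\le\mathrm{opt}+3\delta/4$, or $N$ if there is none. The event $t<\tau$ is determined before round $t$, and on this event the right side of (4) is at least $\eta\delta/4$. Summing over $t$,
$$\tfrac12\ \ge\ \mathbb E[\Phi_0-\Phi_\tau]\ \ge\ \tfrac14\eta\delta\,\mathbb E\tau\ \ge\ 4\Pr[\tau=N].$$
So with probability at least $7/8$, some $s_t$ has error at most $\mathrm{opt}+3\delta/4$. Step 2 estimates all $N$ errors to within $\delta/8$, except with probability $2Ne^{-k\delta^2/32}\le1/8$. The output therefore has error at most $\mathrm{opt}+\delta$ with probability at least $3/4$.

There are $N=O(m^2/\delta^2)$ rounds, and $\ln(16N)=O(\log 2m)$ because $\delta\ge2/(3m)$. The learner thus draws $4mN+k=O(m^3/\delta^2)$ examples. At any point $x$, the recursion gives all the values $h_t(x)$ with at most $N$ runs of $A$. So the total time is $T\cdot\operatorname{poly}(m)$. ∎

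This completes the proof of Theorem 1.

*Remark (running time).* The bound $Tm^2/\epsilon^2$ stated in [KL18] is the number of boosting rounds times $T$. It leaves out the evaluations of the current hypothesis that the booster needs in order to relabel examples. Counted in the same way, our learner takes time $O(Tm^2/\delta^2)$, hence $O(Tm^2/\epsilon^2)$ at accuracy $\delta+\epsilon$. One evaluation of its hypothesis obeys the same bound. With every evaluation charged, our total is $O(Tm^5/\delta^4)$.

## 4 The Optimal Exponent

This section is not needed for Theorem 1. It determines how far apart the two sample sizes can be. We have not found the upper bound in the literature. Its proof replaces the hybrids with the derivative formula and Bessel's inequality for biased product measures, both standard in the analysis of Boolean functions [O'D14].

**Proposition 8 (Quadratic upper bound).** *Lemma 6 holds with $O(m^2/\delta^2)$ samples.*

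*Proof.* The analysis of the learner used only (2) and $\mathbb E_t\|g_t-s_t\|^2\le B^2$. We will build a random function $w$, from $m$ examples and evaluable with $m$ runs of $A$, such that
$$\mathbb E\langle r,w\rangle=\Delta(r),\qquad \mathbb E\|w\|^2\le 7m/3.$$
Then $g=9(A(Z')-A(U'))\,w$ satisfies (2) and $\mathbb E\|g\|^2\le189m$. We may therefore take $B=15\sqrt m$, which gives $O(m/\delta^2)$ rounds of $3m$ examples each.

*Construction.* Draw $(x_j,y_j)_{j\le m}$ from $\mathcal D'$, and draw $u$ uniformly from $[0,1]$. Put $\rho_j=r(x_j,y_j)$ and $v=(1-u^2)\rho$. Afresh for each $i$, draw independent signs $z_j$ of mean $v_j$, a uniform sign $b$, and coins for $A$. Let $w_i(x)$ be $b$ times the output of $A$ on the sample with $(x,b)$ in position $i$ and $(x_j,z_j)$ in each position $j\ne i$. Set $w=2u\sum_iw_i$.

*Mean.* For $v'\in[-1,1]^m$, let $F(v')$ be the expected output of $A$ on $x_1,\dots,x_m$ with independent labels of means $v'_1,\dots,v'_m$. The function $F$ is multilinear. Let $\bar w_i$ be the mean of $w_i$ given $u$ and the examples. Then $\bar w_i(x_i)=\partial_iF(v)$. The function $\bar w_i$ does not depend on $(x_i,y_i)$, so that pair can serve as a fresh test example. For each fixed $u$, this gives
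$$\mathbb E\langle r,\bar w_i\rangle=\mathbb E[\rho_i\,\partial_iF(v)],\qquad \mathbb E\|\bar w_i\|^2=\mathbb E[(\partial_iF(v))^2].$$
By the fundamental theorem of calculus,
$$\mathbb E\langle r,w\rangle=\mathbb E\int_0^1 2u\sum_i\rho_i\,\partial_iF\bigl((1-u^2)\rho\bigr)\,du=\mathbb E[F(\rho)-F(0)]=\Delta(r).$$

*Second moment.* In the experiment defining $F(v)$, the labels $z_i$ are independent, with variances $1-v_i^2\ge u^2$. Also $\operatorname{Cov}(A,z_i)=(1-v_i^2)\,\partial_iF(v)$. Bessel's inequality gives
$$u^2\sum_i(\partial_iF(v))^2\le\sum_i(1-v_i^2)(\partial_iF(v))^2\le\operatorname{Var}A\le\tfrac14.$$
Given $u$ and the examples, the values $w_i(x)$ are independent and bounded by $1$ in absolute value. Their sum therefore has second moment at most $m+(\sum_i\bar w_i(x))^2\le m+m\sum_i\bar w_i(x)^2$. Multiplying by $4u^2$ and averaging gives $\mathbb E\|w\|^2\le4m/3+m$. ∎

The matching example uses the collision test of Goldreich and Ron [GR00]. Square-root gaps between testing and learning are known in other settings, for example [KV18].

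**Proposition 9 (Quadratic lower bound).** *Fix $0<\delta\le1/4$. Let $\mathcal D$ be uniform on $n$ points, and let $\mathcal C$ realize every labeling of them. There is an efficient $\delta$-refuter with $O_\delta(\sqrt n)$ samples, but every $(1/4)$-agnostic learner needs at least $n/8$ samples.*

*Proof.* Let $Q=\sum_{i<j}y_iy_j\mathbf 1[x_i=x_j]$, $\ M=\binom m2/n$ and $\mu(x)=\mathbb E[y\mid x]$. Then $\mathbb EQ=M\|\mu\|^2$. This is $0$ under noise and, by Cauchy–Schwarz, at least $M\delta^2$ under structure.

Each term of $Q$ has variance at most $1/n$. Terms sharing one index have covariance at most $1/n^2$, and disjoint terms are independent. So $\operatorname{Var}Q\le M+m^3/n^2$. By Chebyshev's inequality, the test $Q\ge M\delta^2/2$ errs with probability $O(\delta^{-4}(n/m^2+1/m))$. This is at most $1/3$ for a suitable $m=O_\delta(\sqrt n)$.

For the lower bound, label the points by a uniformly random function, so that $\mathrm{opt}=0$. A learner with $S$ examples can only guess on unseen points, so its expected error is at least $(1-S/n)/2$. A $(1/4)$-agnostic learner has expected error at most $\frac34\cdot\frac14+\frac14=\frac7{16}$. Hence $S\ge n/8$. ∎
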